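# The Minimax Rate for Non-Separable Influence Kernels under Bounded Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence kernel of a self-exciting point process is commonly read as the effect of one event on later ones. This reading is in doubt when each sequence has its own unobserved background rate, which also produces clustering. We determine how accurately a non-stationary marked kernel can then be learned from $M$ independent sequences on a fixed horizon. The background is any exogenous random field lying between two positive constants, with no smoothness or distributional assumption. The kernel is positive, Lipschitz, and non-separable in the marks at lag zero. For the uniform error over source times after a fixed burn-in, the minimax risk is

$$M^{-\Theta(\log\log\log M/\log\log M)} .$$

This is faster than every power of $1/\log M$ and slower than every power of $1/M$. The lower bound already holds for estimating the amplitude of one known finite-rank kernel. Without non-separability, the rate can be strictly slower.

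## 1 Introduction

Earthquakes, crimes and infections come in clusters. Self-exciting point processes (Hawkes, 1971) attribute the clusters to triggering and describe it by an influence kernel. Zhu et al. (2022) made this kernel non-stationary and mark-dependent by writing it as a finite sum of products of neural feature maps. They studied its recovery from $M$ independent sequences that share a constant background rate.

Real sequences seldom share a background. Tectonic loading differs between quarters, and police activity differs between weeks. An event then predicts later events partly because it reveals the environment. Separating the two explanations is the classical problem of contagion versus heterogeneity (Feller, 1943). It is especially acute for non-stationary kernels: a Poisson process with a gamma-distributed rate has exactly the law of a self-exciting process with a rank-one kernel.

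Identifiability alone would not settle the matter, because two different laws may be too close to distinguish. We therefore ask how much data is needed to learn the kernel when nothing is known about the background except bounds on its size.

**Contribution.** Let $\gamma_M=\log\log\log M/\log\log M$. For exogenous backgrounds between two positive constants, we prove the following.

- A minimum distance estimator recovers every positive, Lipschitz, non-separable kernel with error $M^{-c\gamma_M}$, uniformly over source times after a burn-in. The proof multiplies a growing number of contrasts between the orders of nearly simultaneous events. The confounding bias shrinks with each factor, while the signal survives.
- Every nonnegative finite-rank kernel $k$ with bounded features is indistinguishable from $(1+M^{-C\gamma_M})k$ under suitable backgrounds. Hence the minimax exponent has the same order for a one-parameter family as for the whole Lipschitz class, in every fixed mark dimension.
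- For a family of rank-one kernels, the error is at least $M^{-C/\log\log M}$. Non-separability therefore cannot be dropped.

**Related work.** Hawkes (1971) observed that self-exciting and Cox processes can share their second-order structure. Petrillo (2026) characterizes the stationary Hawkes processes that are exactly Cox. He also gives pointwise consistent tests and a bound on their power, without a matching rate. Jung and Lee (2026) prove generic local identification from third-order cumulants in low-dimensional models with a latent common signal, and develop inference for a parametric subfamily.

Other approaches put structure on the confounder or use extra data. Miscouridou et al. (2022) use a log-Gaussian background, Jin and Huang (2026) treat latent Hawkes components under graphical conditions, and Jiang et al. (2023) use an instrumental variable. Mossel and Sridhar (2026) recover the dependency graph of a non-stationary network with deterministic baselines. The use of the order of closely spaced events appears in their work and in Petrillo's. We know of no earlier minimax rate for a kernel under an arbitrary bounded random background.

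Our proofs use the cluster representation of Hawkes and Oakes (1974) and minimum distance estimation (Wolfowitz, 1957). They also use moment matching for lower bounds (Lepski et al., 1999) and the dyadic decomposition of a triangle familiar from triangular truncation (Kwapień and Pełczyński, 1970).

## 2 Method

### 2.1 Background: Marked point process with a hidden rate

An event is a point $x=(t,m)$ of $\mathcal X=[0,1]\times[0,1]^d$, $d\ge1$, with time $t(x)=t$ and mark $m$. We use Lebesgue measure and the maximum metric. Kernels are defined on pairs with $t(x')\le t(x)$.

For each sequence, a measurable random field $\Xi\ge0$ is first drawn from an unknown law $\Pi$. Given $\Xi$, the process starts empty and has conditional intensity

$$\lambda(x)=\Xi(x)+\sum_{x_j:\,t(x_j)<t(x)}k(x_j,x).$$

The field is never observed. We write $P_{k,\Pi}$ for the law of the event set $N$, and we observe independent copies $N_1,\dots,N_M$. The generating functional is

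$$G_{k,\Pi}(h)=\mathbb E\prod_{x\in N}h(x),\qquad h:\mathcal X\to\mathbb C,\quad |h|\le1 .$$

### 2.2 Normalized representation of the influence kernel

For a bounded kernel $k\ge0$, define

$$\kappa(x)=\int_{t(z)>t(x)}k(x,z)\,dz,\qquad a(x,z)=k(x,z)e^{-\kappa(z)},\qquad Y=\Xi e^{-\kappa}.$$

Let $(Af)(x)=\int_{t(z)>t(x)}a(x,z)f(z)\,dz$ and $\langle Y,\zeta\rangle=\int Y\zeta$. Let $\nu$ be the law of $Y$ weighted by $e^{-\int\Xi}$. Let $q_h(x)$ be the generating functional of the cluster formed by $x$ and all its descendants.

**Lemma 2.1.**

(i) The density of observing exactly the time-ordered events $x_1,\dots,x_n$ is

$$\int\prod_{i=1}^n\Big(Y(x_i)+\sum_{j<i}a(x_j,x_i)\Big)\,d\nu(Y).$$

(ii) For $|h|\le1$, the equation $\zeta=he^{A\zeta}$ has the unique bounded solution $\zeta_h=e^\kappa q_h$, and

$$G_{k,\Pi}(h)=\int e^{\langle Y,\zeta_h\rangle}\,d\nu(Y).$$

### 2.3 Minimum distance model recovery

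Partition $\mathcal X$ into cubes of side $2^{-J}$. Let $\|G\|_J$ be the supremum of $|G(h)|$ over complex functions $|h|\le1$ that are constant on these cubes. Set

$$\widehat G(h)=\frac1M\sum_{j=1}^M\prod_{x\in N_j}h(x),\qquad J=\Big\lfloor\frac{\log_2M}{4(d+1)}\Big\rfloor .$$

The estimator $(\hat k,\hat\Pi)$ minimizes $\|\widehat G-G_{k,\Pi}\|_J$, to within $1/M$, over the models satisfying Assumption 3.1 below. Choosing from a countable $\|\cdot\|_J$-dense set of models makes it measurable.

## 3 Theoretical guarantees

Fix $0<c_1<c_2$, $B\ge4$ and $t_0\in(0,1)$.

**Assumption 3.1.**

- (A1) Almost surely, $c_1\le\Xi\le c_2$.
- (A2) The kernel is $B$-Lipschitz and $1/B\le k\le B$.
- (A3) For every $x$ there is $y$ with $t(y)=t(x)$ and $|k(x,x)k(y,y)-k(x,y)k(y,x)|\ge1/B$.

Condition (A3) is what we mean by non-separable. It fails for every rank-one kernel. For the rank-two kernel $k_0(x',x)=1+m_1'm_1$, the determinant is the squared difference of the first mark coordinates of $x$ and $y$. Thus $(1+\eta)k_0$ satisfies (A2) and (A3) for $0\le\eta\le1$. For large $B$, so does the spatial kernel $e^{-(t-t')-\|m-m'\|_2^2}$.

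The loss is $\|\hat k-k\|_{(t_0)}$, where

$$\|f\|_{(t)}=\sup\{|f(x',x)|:\ t\le t(x')\le t(x)\}.$$

Write $F(s)=s\log\log s/\log s$, so that $e^{-F(\log M)}=M^{-\gamma_M}$.

**Theorem 3.2 (Stability of the kernel).** There are $c>0$ and $J_0$, depending only on $d,B,c_1,c_2,t_0$, with the following property. If $J\ge J_0$ and two models satisfying Assumption 3.1 have $\|G_{k,\Pi}-G_{k',\Pi'}\|_J\le2^{-J}$, then

$$\|k-k'\|_{(t_0)}\le e^{-cF(J)} .$$

**Theorem 3.3 (Indistinguishable amplitudes).** Let $k(x',x)=\sum_{r=1}^R\psi_r(x')\phi_r(x)\ge0$ have bounded measurable features. There is $C_0$, depending on the features and on $c_1,c_2$, such that the following holds for all large $M$. For every $0<\eta\le M^{-C_0\gamma_M}$ there are finitely supported laws $\Pi,\Pi'$ satisfying (A1) with

$$\mathrm{TV}\big(P_{k,\Pi},P_{(1+\eta)k,\Pi'}\big)\le M^{-2}.$$

**Theorem 3.4 (Minimax rate).** There are $c,C>0$, depending only on $d,B,c_1,c_2,t_0$, such that for all large $M$,

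$$M^{-C\gamma_M}\ \le\ \inf_{\tilde k}\ \sup_{k,\Pi}\ \mathbb E\|\tilde k-k\|_{(t_0)}\ \le\ M^{-c\gamma_M}.$$

The infimum is over all estimators, and the supremum is over models satisfying Assumption 3.1. The estimator of Section 2.3 attains the upper bound.

**Proposition 3.5 (Rank one can be harder).** Let $k_\beta(x',x)=\beta/(1-\beta(1-t(x)))$ with $0<\beta<1-c_1/c_2$. There is $C_0$ such that, for large $M$ and $\eta=M^{-C_0/\log\log M}$, some $\Pi,\Pi'$ satisfying (A1) give

$$\mathrm{TV}\big(P_{k_\beta,\Pi},P_{k_{(1+\eta)\beta},\Pi'}\big)\le M^{-2}.$$

These kernels satisfy (A2) for large $B$, so the upper bound of Theorem 3.4 fails in general without (A3).

**Remark 3.1 (Origin of the rate).** The following heuristic describes the proof. A background that is constant on a short interval is indifferent to the order of the events in it, whereas triggering is not. A bounded function cannot oscillate substantially at all of $\ell$ scales, so an order contrast averaged over $\ell$ scales has bias $O(\ell^{-1/2})$. A product of $p$ contrasts has bias $(C\ell^{-1/2})^p$, yet it keeps a fraction $c^p$ of the first-order signal.

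The configurations involved have probability about $e^{-Cp(\ell+\log p)}$. Maximizing $p\log\ell$ subject to $p(\ell+\log p)\lesssim\log M$ gives order $F(\log M)$. In the lower bound, the same quantity arises from counting the dyadic patterns by which events can be sorted.

## 4 Discussions

Under Assumption 3.1, triggering can be separated from an arbitrary bounded background at a nearly polynomial rate, and no polynomial rate is possible. The root-$M$ behavior studied by Zhu et al. (2022) for finite-dimensional kernels therefore cannot hold uniformly over hidden backgrounds.

Several questions remain. The constants $c$ and $C$ do not match, and we make no claim that the estimator is computationally efficient. The upper bound uses a burn-in because its contrasts must precede the source event. Unbounded backgrounds, inhibition and growing horizons are not covered and may have different rates.

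## References

- W. Feller. On a general class of "contagious" distributions. *Ann. Math. Statist.*, 14:389–400, 1943.
- A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. *Biometrika*, 58:83–90, 1971.
- A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.*, 11:493–503, 1974.
- Z. Jiang, S. Chen and P. Ding. An instrumental variable method for point processes: generalised Wald estimation based on deconvolution. arXiv:2301.03246, 2023.
- S. Jin and B. Huang. Causal structure learning in Hawkes processes with complex latent confounder networks. *ICLR*, 2026. arXiv:2508.11727.
- J. Jung and K. Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.
- S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34, 1970.
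- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.
- X. Miscouridou, S. Bhatt, G. Mohler, S. Flaxman and S. Mishra. Cox–Hawkes: doubly stochastic spatiotemporal Poisson processes. Preprint, 2022.
- E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.
- G. Petrillo. When is a Hawkes process a Cox process? arXiv:2612.26908, 2026.
- J. Wolfowitz. The minimum distance method. *Ann. Math. Statist.*, 28:75–88, 1957.
- S. Zhu, H. Wang, Z. Dong, X. Cheng and Y. Xie. Neural spectral marked point processes. *ICLR*, 2022. arXiv:2106.10773.

## A Proofs

Constants $c,C$ may change from line to line and depend only on the fixed quantities of the statement being proved. Primes refer to the second model, and $\delta=a'-a$.

### A.1 Proof of Lemma 2.1

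Given $\Xi$, the likelihood is $\prod_i\lambda(x_i)\exp(-\int\Xi-\sum_i\kappa(x_i))$, which gives (i).

In the cluster representation, immigrants form a Poisson process of rate $\Xi$, and an event $x$ has Poisson children of rate $k(x,\cdot)$. Generation $j$ of a cluster has mean size at most $\|k\|_\infty^j/j!$, so clusters are finite. The Poisson formula gives

$$q_h(x)=h(x)\exp\int_{t(z)>t(x)}k(x,z)(q_h(z)-1)\,dz,\qquad G(h)=\mathbb Ee^{\langle\Xi,q_h-1\rangle}.$$

Substituting $\zeta_h=e^\kappa q_h$ proves (ii). Uniqueness follows from Gronwall's inequality. ∎

We record two consequences. First, suppose $h=\zeta e^{-A\zeta}$ has $|h|\le1$, with $\zeta$ bounded, and a bounded $g$ solves

$$g=(A'-A)\zeta+A'[\zeta(e^g-1)]\tag{1}$$

on the support of $\zeta$. Then $\zeta'=\zeta e^g$ solves $\zeta'=he^{A'\zeta'}$. Therefore

$$G(h)=\int e^{\langle Y,\zeta\rangle}d\nu,\qquad G'(h)=\int e^{\langle Y,\zeta e^g\rangle}d\nu'.\tag{2}$$

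Second, let Assumption 3.1 hold. Then $\mathbb E|N|\le c_2e^B$, the mass of $\nu$ lies in $[e^{-c_2},1]$, and $c_1e^{-B}\le Y\le c_2$. Since $\kappa$ is bounded and Lipschitz, $a$ satisfies (A2) and (A3) with a different constant. Gronwall's inequality applied to $\kappa=Ae^\kappa$ gives

$$\|k-k'\|_{(t_0)}\le C\|\delta\|_{(t_0)}.\tag{3}$$

### A.2 Proof of Theorem 3.2

Put $\varepsilon=2^{-J}$. A *cell* is the product of a dyadic time interval and a dyadic mark cube, with all sides at least $\varepsilon$. We write $f_S$ for the average of a function $f$ over a set $S$.

**Random placement of words.** Fix a dyadic time window $W$, dyadic mark cubes $V_1,V_2$, and an integer $\ell$. Choose $j$ uniformly from $\{0,\dots,\ell-1\}$, and then choose $Q$ uniformly among the $8^j$ equal subintervals of $W$. Let $Q_1,\dots,Q_8$ be the consecutive eighths of $Q$. A word $w_1\cdots w_n$ in the letters $1,2$, with $n\le8$, is placed on the cells $Q_r\times V_{w_r}$, $r\le n$.

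For bounded $f$,

$$\mathbb E_Q\big|f_{Q_r\times V_i}-f_{Q\times V_i}\big|\le3\|f\|_\infty\,\ell^{-1/2}.\tag{4}$$

Indeed, the averages over successive partitions of $W$ form a martingale, whose mean squared increments sum to at most $\|f\|_\infty^2$. Hence the mean square of the difference in (4) is at most $8\|f\|_\infty^2/\ell$.

We extend functions of words linearly, and write $[w,w']=ww'-w'w$.

**Step 1: A coarse bound.** We claim that $\|\delta\|_{(t_0/2)}\to0$ as $J\to\infty$, uniformly over the pairs of models in the theorem.

Suppose instead that $|\delta(x_1,z)|$ stays bounded away from zero along a sequence of pairs, with $t(x_1)\ge t_0/2$. Choose a partner $x_2$ of $x_1$ by (A3) for $a$. Take boxes $W\times V_i$ within distance $\tau$ of $x_i$, and a later cell $S_z$ within distance $\tau$ of $z$, all with sides of order $\tau$.

Place words of length at most five, optionally followed by a letter $z$ placed on $S_z$. The probability of one event in each cell and none elsewhere is a multilinear Taylor coefficient of $G$. By Cauchy's estimate it differs between the models by at most $\varepsilon$.

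Divide this probability by the cell volumes and average over $Q$. By Lemma 2.1(i) and (4), the result is $j(w)+O(\tau+\ell^{-1/2})$, where

$$j(w)=\int P_w(y)\,d\mu(y),\qquad P_w(y)=\prod_r\Big(y_{w_r}+\sum_{r'<r}a_{w_{r'}w_r}\Big).$$

Here $a_{ii'}=a(x_i,x_{i'})$ and $a_{iz}=a(x_i,z)$. The measure $\mu$ is the image, under $\nu$ and the random $Q$, of $y=(Y_{Q\times V_1},Y_{Q\times V_2},Y_{S_z})$.

Let $\tau\to0$ and $\ell\to\infty$ sufficiently slowly, and pass to a subsequence. In the limit $j=j'$, all entries $a_{ii'}$ are positive, $\det(a_{ii'})\ne0$, and $a_{1z}\ne a'_{1z}$. Direct expansion gives

$$P_{w[1,2]}=a_{12}P_{w1}-a_{21}P_{w2},\qquad P_{[1,[1,2]]}=a_{21}\big((a_{11}+a_{21})y_2-2a_{12}y_1\big).\tag{5}$$

Thus $P_f$ is a linear form for each $f$ in $\mathcal B=\{1,\,2,\,[1,2],\,[1,[1,2]],\,[2,[2,1]]\}$. Let $n_f\in\mathbb N^2$ count the letters of $f$, and put $\bar y=(j(1),j(2))$, which has positive entries. For any final letter $*$,

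$$j(f*)=P_f\Big(\int(y_1,y_2)\,y_*\,d\mu\Big)+\big(n_f\cdot(a_{1*},a_{2*})\big)P_f(\bar y).\tag{6}$$

We need one fact:

($\ast$) If $\chi,\xi\in\mathbb R^2$ satisfy $P_f(\chi)+(n_f\cdot\xi)P_f(\bar y)=0$ for all $f\in\mathcal B$, then $\xi=0$.

To see this, note that the single letters give $\chi_i=-\xi_i\bar y_i$. The other three equations then reduce to

$$a_{12}\bar y_1\xi_2=a_{21}\bar y_2\xi_1,\qquad(a_{11}\bar y_2-a_{12}\bar y_1)\xi_1=0,\qquad(a_{22}\bar y_1-a_{21}\bar y_2)\xi_2=0.$$

If $\xi\ne0$, the first makes both coordinates nonzero. The other two then force the determinant to vanish. This proves ($\ast$).

By (5) and $j=j'$, we have $(a_{12}-a'_{12})j(f1)=(a_{21}-a'_{21})j(f2)$ for $f\in\mathcal B$. By (6) and ($\ast$), the corresponding combination of the two columns of $(a_{ii'})$ vanishes. The columns are independent, so $a_{12}=a'_{12}$ and $a_{21}=a'_{21}$. The second identity in (5) and its mirror image now give $a_{11}=a'_{11}$ and $a_{22}=a'_{22}$.

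Finally, subtract the two versions of (6) with $*=z$ and apply ($\ast$). This gives $a_{1z}=a'_{1z}$, a contradiction.

**Step 2: Localization and linearization.** By (3), it suffices to rule out $\|\delta\|_{(t_0)}>e^{-c_0F(J)}$ for a small constant $c_0$. Assume this inequality, and put $\sigma=t_0/(2J)$.

For large $J$ we have $\|\delta\|_{(t_0)}>2^{-J}$ and $\|\delta\|_{(t_0/2)}\le1$. The norm therefore cannot double at each of $J$ steps of length $\sigma$. So some $t\in[t_0/2+\sigma,t_0]$ satisfies

$$\|\delta\|_{(t-\sigma)}\le2D,\qquad D:=\|\delta\|_{(t)}\ge e^{-c_0F(J)}.$$

By Step 1, $D\to0$ uniformly as $J\to\infty$.

Let $S_1,\dots,S_n$ be cells with disjoint, increasing time intervals in $[t-\sigma,1]$. Put $\zeta=\sum_r\theta_r\mathbf 1_{S_r}/|S_r|$ with $|\theta_r|\le1$, so that $\|\zeta\|_1\le n$.

If $C^nD\le1$, Picard iteration and Gronwall's inequality solve (1) on the cells. The solution is holomorphic in $\theta$ and satisfies $|g|\le2Dne^{2Bn}\le1$. Let $g_1$ solve the linear equation $g_1=(A'-A)\zeta+A'[\zeta g_1]$. Gronwall's inequality gives $|g-g_1|\le C^nD^2$. Hence

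$$e^{\langle Y,\zeta e^g\rangle}=e^{\langle Y,\zeta\rangle}\big(1+\langle Y,\zeta g_1\rangle\big)+O(C^nD^2).\tag{7}$$

Let $(s,u,v)$ be the coefficient of $\theta_1\cdots\theta_n$ in $e^{\langle Y,\zeta\rangle}(1,\,g_1,\,\langle Y,\zeta g_1\rangle)$. Here $u$ is a function on the points earlier than $S_1$. The variable $\theta_1$ comes either from the exponential or from the outermost integral. Therefore

$$(s,u,v)=T_{S_1}\cdots T_{S_n}(1,0,0),$$

where

$$T_S(s,u,v)=Y_S\,(s,u,v)+\frac1{|S|}\int_S\Big(0,\ a'(\cdot,x)u(x)+\delta(\cdot,x)s,\ Y(x)u(x)\Big)dx .$$

When $|\theta_r|\le e^{-B}|S_r|$, the function $h=\zeta e^{-A\zeta}$ satisfies $|h|\le1$. It is also within $C\varepsilon$ of an admissible grid function, because $A\zeta$ is Lipschitz. Since $\mathbb E|N|\le C$, we get $|G(h)-G'(h)|\le C\varepsilon$.

Apply Cauchy's estimate to this bound and to the remainder in (7). By (2),

$$\Big|\int(s+v)\,d\nu'-\int s\,d\nu\Big|\le C^n\Big(D^2+\frac{\varepsilon}{\prod_r|S_r|}\Big).\tag{8}$$

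We now build a signed combination of cell sequences for which $s$ is tiny, while $v$ is large with the same sign for every $Y$.

**Step 3: One block.** Choose $x_1,z$ with $t\le t(x_1)\le t(z)$ and $|\delta(x_1,z)|=D$. Put $t_*=t(x_1)$, and choose a partner $x_2$ by (A3) for $a'$. From now on $a_{ij}=a'(x_i,x_j)$, and $\mathbf a_1,\mathbf a_2$ are the columns of this matrix.

Let $\rho$ be a small constant, to be fixed in Step 4. The constants in Steps 3 and 4 do not depend on it. Let $U_i$ be a dyadic cube of side comparable to $\rho$ that contains the mark of $x_i$. By (A2) and (A3), the two cubes are disjoint for small $\rho$. Put

$$\Omega=[t_*-\sigma,t_*]\times(U_1\cup U_2),\qquad \ell=\lceil\log J\rceil,\qquad \omega=\rho+\ell^{-1/2}.$$

For large $J$, $\sigma\le\rho$. We identify $\mathbb R^2$ with the functions that are constant on each of the two parts of $\Omega$. The norm $\|u\|$ is the supremum over the points of $\Omega$ earlier than the windows and cells already used.

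Define two combinations of words,

$$\mathcal L_1=[1,[1,2]]+a_{11}[1,2],\qquad \mathcal L_2=[2,[2,1]]+a_{22}[2,1].$$

Substitute for letter $i$ the matrix $X_i\xi=\xi_i\mathbf a_i$. We have $X_1^2=a_{11}X_1$ and $X_1X_2X_1=a_{12}a_{21}X_1$, together with the mirror identities. It follows that $\mathcal L_j$ becomes the map $\xi\mapsto\pi_j(\xi)\mathbf a_j$, where

$$\pi_1(\xi)=2a_{12}(a_{11}\xi_2-a_{21}\xi_1),\qquad\pi_2(\xi)=2a_{21}(a_{22}\xi_1-a_{12}\xi_2).$$

By (A2) and (A3),

$$|\pi_1(\mathbf a_2)|\ge c,\qquad|\pi_2(\mathbf a_1)|\ge c,\qquad\max_j|\pi_j(\xi)|\ge c|\xi|.\tag{9}$$

Take a window $W\subset[t_*-\sigma,t_*]$ and cubes $V_i\subset U_i$. A *block of type $j$* is obtained by placing each word of $\mathcal L_j$, replacing it by the product of its operators $T_S$, and averaging over $Q$.

Let $\bar u_i=u_{W\times V_i}$. We claim that the output $(s^+,u^+,v^+)$ of a block satisfies, for every $\xi\in\mathbb R^2$,

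$$\begin{aligned}|s^+|&\le C\ell^{-1/2}|s|,\\ \|u^+-\pi_j(\bar u)\mathbf a_j\|&\le C\omega\|u\|+CD|s|,\\ |v^+-\pi_j(\xi)Y_{W\times V_j}|&\le C\omega(|v|+|\xi|)+C\|u-\xi\|+CD|s|.\end{aligned}\tag{10}$$

By linearity we may treat the three inputs separately. The maps $s\mapsto s^+$ and $v\mapsto v^+$ multiply by the same combination of products of averages of $Y$. By (4), we may replace each $Y_{Q_r\times V_i}$ by $y_i=Y_{Q\times V_i}$ at cost $O(\ell^{-1/2})$. The combination then vanishes, because scalars commute. The contribution of $s$ to $u^+$ and $v^+$ contains a factor $\delta$, so it is $O(D|s|)$.

For the input $u$, replace $a'(\cdot,x)$ by $\mathbf a_i$ when the mark of $x$ lies in $V_i$. This costs $O(\rho\|u\|)$. The output $u^+$ is then a combination of $u,\mathbf a_1,\mathbf a_2$ whose coefficients are polynomials in cell averages of $Y$ and $u$. By (4), replacing these by averages over $Q\times V_i$ costs $O(\ell^{-1/2}\|u\|)$.

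Letter $i$ now acts as $u\mapsto y_iu+u_{Q\times V_i}\mathbf a_i$. The scalar parts drop out of commutators, and averaging over $Q$ gives $\pi_j(\bar u)\mathbf a_j$.

If $u=\xi\in\mathbb R^2$, the non-scalar part of letter $i$ sends $(\xi,v)$ to $\xi_i(\mathbf a_i,y_i)$. The same computation then gives $\pi_j(\xi)(\mathbf a_j,y_j)$. The remainder $u-\xi$ contributes $O(\|u-\xi\|)$ to $v^+$. This proves (10).

**Step 4: A product of blocks does not cancel.** We apply $p\ge2$ blocks of alternating types $j_1,\dots,j_p$, moving backward in time. Let $(s_l,u_l,v_l)$ be the state after $l$ blocks.

Put $\tau=\min(\rho D,\sigma/2)$. The first block uses boxes within distance $\tau$ of $x_1,x_2$. It precedes a cell $S_z$ within distance $\tau$ of $z$. All these boxes have sides of order $\tau$. The other blocks use $V_i=U_i$ and successively earlier windows, of length comparable to $\sigma/p$.

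Let $\boldsymbol\delta=(\delta(x_1,z),\delta(x_2,z))$. By (9), we can choose $j_1$ with $|\pi_{j_1}(\boldsymbol\delta)|\ge cD$. The input to the first block will be either $(1,0,0)$ or

$$T_{S_z}(1,0,0)=\big(Y_{S_z},\ \delta(\cdot,z)+O(\rho D),\ 0\big).$$

In the first block, moving an argument of $\delta$ from its cell to $x_i$ costs $O(\rho D)$. Repeat the replacements of Step 3. Up to a total error $O(\omega D)$ in $u$, letter $i$ acts on $(s,u)$ as a scalar plus the map

$$(s,u)\mapsto\big(0,\ u(x_i)\mathbf a_i+s\,\delta(\cdot,x_i)\big).$$

The scalars again drop out, and every remaining word has length at least two. Hence $u_1=\xi+O(\omega D)$, where for the two inputs respectively

$$\xi=\mathbf b\qquad\text{or}\qquad\xi=\pi_{j_1}(\boldsymbol\delta)\mathbf a_{j_1}+Y_{S_z}\mathbf b .$$

Here $\mathbf b\in\mathbb R^2$ does not depend on $Y$, and $|\mathbf b|\le CD$.

Put $\Theta=\pi_{j_1}(\boldsymbol\delta)\pi_{j_2}(\mathbf a_{j_1})$, so that $|\Theta|\ge cD$. Use the second input if $c_2|\pi_{j_2}(\mathbf b)|\le|\Theta|/2$, and the first otherwise. In both cases $|\pi_{j_2}(\xi)|\ge cD$, with a sign independent of $Y$. Also $|s_1|\le C\ell^{-1/2}$ and $|v_1|\le CD$.

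For $l\ge2$, let $\alpha_l=\pi_{j_l}(\bar u_{l-1})$, with averages taken over the boxes of block $l$. Let $\bar Y_l$ be the average of $Y$ over box $j_l$ of that block. We claim that, for $\omega$ small enough,

$$\|u_l-\alpha_l\mathbf a_{j_l}\|\le\omega^{1/2}|\alpha_l|,\qquad D|s_l|\le\omega|\alpha_l|,\qquad|v_l-\alpha_l\bar Y_l|\le\omega^{1/4}|\alpha_l|.\tag{11}$$

For $l=2$, we have $\alpha_2=\pi_{j_2}(\xi)+O(\omega D)$. By (10), the three left sides are at most $C\omega D$, $C\omega^2D$ and $C\omega D$. So (11) holds.

If (11) holds at $l$, then

$$\alpha_{l+1}=\alpha_l\big(\pi_{j_{l+1}}(\mathbf a_{j_l})+O(\omega^{1/2})\big).$$

By (9), $|\alpha_{l+1}|\ge c|\alpha_l|$, and the sign remains independent of $Y$. Apply (10) with $\xi=\alpha_l\mathbf a_{j_l}$. The three left sides at $l+1$ are at most $C\omega|\alpha_l|$, $C\omega^2|\alpha_l|$ and $C\omega^{1/2}|\alpha_l|$. The induction closes once $\rho$ is fixed small enough and $J$ is large.

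Since $\bar Y_p\ge c_1e^{-B}$, we conclude that $v_p$ has the same sign for every admissible $Y$, and

$$|v_p|\ge c^pD,\qquad|s_p|\le(C\ell^{-1/2})^p.\tag{12}$$

**Step 5: Conclusion.** Take

$$p=2+\Big\lceil\frac{8\log(1/D)}{\log\ell}\Big\rceil\le3+\frac{8c_0J}{\log J}.$$

Then $\ell^{-p/2}\le D^4$. For each fixed $C$, we also have $C^p\le D^{-1/2}$ when $J$ is large, because $\ell\to\infty$ and $D\to0$.

The product of blocks is a signed combination of cell sequences, of total weight at most $C^p$, with $n\le3p+1$. The weights do not depend on $Y$. All cell sides are at least $DJ^{-C}\ge\varepsilon$, and $\prod_r|S_r|\ge D^CJ^{-Cp}$. The condition $C^nD\le1$ holds. Summing (8) and using (12) gives

$$D\le C^p\big(\ell^{-p/2}+D^2+\varepsilon D^{-C}J^{Cp}\big).$$

Since $F(J)=o(J)$, a small enough $c_0$ makes the last term in parentheses at most $\varepsilon^{1/2}\le D^2$. Thus $D\le3D^{3/2}$, which is impossible for small $D>0$. ∎

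### A.3 Proof of Theorem 3.3

Put $k'=(1+\eta)k$, $L=\log M$, $F=F(L)$ and $n_*=\lceil5L/\log L\rceil$. For every fixed $C$ and large $M$,

$$(C/n_*)^{n_*}\le M^{-4},\qquad(C\log L)^{n_*}\le e^{6F}.\tag{13}$$

Say that a function on $\mathcal X^n$ has *weight* at most $w$ if it is a finite sum $\sum_j\lambda_j\prod_if_{ji}(x_i)$ with $|f_{ji}|\le1$ and $\sum_j|\lambda_j|\le w$. Weights are submultiplicative.

Because $k$ has finite rank, there is a constant $b\ge\max(c_2,e^{\|\kappa\|_\infty})$ such that $a'$ has weight at most $b$, and

$$\delta(x,z)=k(x,z)\big((1+\eta)e^{-(1+\eta)\kappa(z)}-e^{-\kappa(z)}\big)$$

has weight at most $b\eta$.

For a series $\Phi(\zeta)=\sum_n\int\Phi_n\prod_i\zeta(x_i)\,dx$ with symmetric $\Phi_n$, define $\|\Phi\|=\sum_nb^n\|\Phi_n\|_1$. Symmetrizing does not increase the $L^1$ norm, so this norm is submultiplicative.

By Lemma 2.1, $\zeta_h(x)$ is $e^{\kappa(x)}$ times the generating functional of a probability law. Hence $h\mapsto\Phi(\zeta_h)$ is the generating functional of a signed measure on configurations, with variation norm at most $\|\Phi\|$.

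**Step 1: Expansion.** Fix $0\le Y\le b$, and let $g$ solve (1). Write $e^{\langle Y,\zeta e^g\rangle}=e^{\langle Y,\zeta\rangle}H_Y(\zeta)$, where

$$H_Y(\zeta)=e^{\langle Y,\zeta(e^g-1)\rangle}=1+\sum_{n\ge1}\int_{t_1<\dots<t_n}H_n(x_1,\dots,x_n)\prod_i\zeta(x_i)\,dx .$$

Iterating (1) shows that $H_n$ is a universal polynomial, with nonnegative coefficients, in $Y(x_i)$, $\delta(x_i,x_j)$ and $a'(x_i,x_j)$ for $i<j$. Its weight is therefore at most its value $w_n$ at the constants $b$, $b\eta$ and $b$.

For these constants and constant $\zeta=\tau$, equation (1) becomes $\dot g=b\eta+b(e^g-1)$ on $[0,\tau]$, with $g(0)=0$. Its solution is at most $\eta e^{2b\tau}$ as long as this bound is at most one. By monotone iteration, for $1\le\tau\le n_*$ and $\eta\le e^{-Cn_*}$,

$$\sum_{n\ge1}\frac{w_n\tau^n}{n!}=\exp\Big(b\int_0^\tau(e^g-1)\Big)-1\le\eta e^{C\tau}\le1.\tag{14}$$

The condition on $\eta$ holds because $n_*=o(F)$. Taking $\tau=n$ gives $w_n\le\eta C^n$ for $n\le n_*$. Taking $\tau=n_*$ shows that the terms of degree above $n_*$ have total norm at most $M^{-4}$. In particular, all these expansions converge at $\zeta=\zeta_h$.

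**Step 2: Removing the time ordering.** Let $n\le n_*$. For $t_1<\dots<t_n$, let $d_i$ be the first binary position at which $t_i$ and $t_{i+1}$ differ. The pattern $(d_1,\dots,d_{n-1})$ occupies volume at most $2^{-\sum d_i}$.

Put $s_*=\lceil12L\rceil$. The patterns with $\sum d_i>s_*$ have total volume at most $2^{-s_*/2}3^n$. Discarding them for all $n\le n_*$ costs at most $\eta C^{n_*}2^{-s_*/2}\le M^{-4}$ in norm. The number of remaining patterns is at most

$$\sum_{n\le n_*}\binom{s_*}{n-1}\le(es_*/n_*)^{n_*}\le e^{6F}.$$

Fix a nonempty pattern. For $i<j$, the digit at position $\min_{i\le l<j}d_l$ is $0$ for $t_i$ and $1$ for $t_j$. Let $I_i$ be the set of times obeying all these digit constraints for index $i$. The sets $I_i$ are pairwise disjoint.

For each $i$, assign independent random signs to the binary strings of length $d_i-1$. Let $\sigma_i(t)$ be the sign of the corresponding prefix of $t$. Almost everywhere, the indicator of the pattern equals

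$$\prod_{i\le n}\mathbf 1_{I_i}(t_i)\ \mathbb E_\sigma\prod_{i<n}\sigma_i(t_i)\sigma_i(t_{i+1}).$$

Combine this with the product representation of $H_n$. Up to an error of norm $2M^{-4}$, the series $H_Y-1$ is a finite combination of products $\prod_{i\le n}\langle f_i,\zeta\rangle$ with $n\le n_*$. In each product, the functions $f_i$ have disjoint supports and $|f_i|\le1$. The absolute values of the coefficients sum to at most $\eta e^{7F}$.

**Step 3: Replacing products by bounded changes of background.** A polynomial $P$ of total degree at most $n_*$ that is bounded by one on $[-1,1]^n$ is bounded by $C^{n_*}$ on the unit polydisc. To see this, fix a point $\xi+i\chi$ of the polydisc. The polynomial $(s,t)\mapsto P(s\xi+t\chi)$ is bounded by one for $|s|,|t|\le1/2$. Expanding it in Chebyshev polynomials bounds its value at $(1,i)$.

Let $0<r\le1$. By Cauchy's estimate, extraction of the coefficient of $\theta_1\cdots\theta_n$ has norm at most $(C/r)^{n_*}$ on these polynomials, with respect to the uniform norm on $[-r,r]^n$. By finite-dimensional duality, it is represented by a finitely supported signed measure $\varsigma$ on that cube, of variation at most $(C/r)^{n_*}$.

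The supports are disjoint, so $|\sum_i\theta_if_i|\le r$. Taylor expansion through degree $n_*$ gives

$$\Big\|\prod_i\langle f_i,\zeta\rangle-\int e^{\langle\sum_i\theta_if_i,\zeta\rangle}d\varsigma(\theta)\Big\|\le(C/r)^{n_*}\sum_{j>n_*}\frac{(rb)^j}{j!}\le M^{-4}.$$

Take $r=r_0/\log L$ for a small constant $r_0$, and take $\eta\le e^{-14F}$. Multiply the preceding approximations by $e^{\langle Y,\zeta\rangle}$. We obtain a finitely supported signed measure $\Sigma_Y$, carried by functions within uniform distance $r$ of $Y$, such that

$$\|\Sigma_Y\|_{\rm var}\le e^{-F},\qquad\Big\|e^{\langle Y,\zeta e^g\rangle}-e^{\langle Y,\zeta\rangle}-\int e^{\langle\tilde Y,\zeta\rangle}d\Sigma_Y(\tilde Y)\Big\|\le CM^{-4}.\tag{15}$$

**Step 4: Making both mixtures positive.** Let $\nu_0$ be the unit mass at $Y_0=\frac12(c_1+c_2)e^{-\kappa}$. Put $q=\lceil4L/F\rceil\le\log L$, and define

$$\nu_{j+1}=\int|\Sigma_Y|\,d\nu_j(Y),\qquad\nu'=\sum_{j=0}^q\nu_j,\qquad\nu=\nu'+\sum_{j<q}\int\Sigma_Y\,d\nu_j(Y).$$

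Both $\nu$ and $\nu'$ dominate $\nu_0$, so both are positive. They are finitely supported on functions within $qr\le r_0$ of $Y_0$. For small $r_0$ and large $M$, the backgrounds $Ye^\kappa$ and $Ye^{\kappa'}$ therefore lie in $[c_1,c_2]$.

The mass of $\nu_j$ is at most $e^{-jF}$. Apply (15) for $j<q$, and bound the term $j=q$ directly. This yields

$$\Big\|\int e^{\langle Y,\zeta e^g\rangle}d\nu'-\int e^{\langle Y,\zeta\rangle}d\nu\Big\|\le CM^{-4}.\tag{16}$$

At $\zeta=\zeta_h$, these two series generate positive measures of mass at least one. They are unnormalized mixtures of process laws with kernels $k'$ and $k$ respectively, in which a background $\Xi$ receives the extra factor $e^{\int\Xi}$. Normalizing gives $P_{k',\Pi'}$ and $P_{k,\Pi}$ at total variation distance at most $CM^{-4}\le M^{-2}$. ∎

### A.4 Proof of Theorem 3.4

*Lower bound.* Apply Theorem 3.3 to $k_0$ with $\eta=M^{-C_0\gamma_M}$. The laws of the two samples are within $1/M$ in total variation, and the kernels are at distance at least $\eta$. Le Cam's two-point bound gives risk at least $\eta(1-1/M)/4$.

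*Upper bound.* The grid has at most $M^{1/4}$ cubes. The admissible grid functions therefore have a uniform $1/M$-net of log-cardinality $O(M^{1/4}\log M)$. Moreover,

$$\Big|\prod_{x\in N}h(x)-\prod_{x\in N}\tilde h(x)\Big|\le|N|\,\|h-\tilde h\|_\infty .$$

Hoeffding's inequality on the net gives $\mathbb E\|\widehat G-G_{k,\Pi}\|_J\le M^{-1/3}$ for large $M$. By the definition of the estimator,

$$\|G_{\hat k,\hat\Pi}-G_{k,\Pi}\|_J\le2\|\widehat G-G_{k,\Pi}\|_J+1/M.$$

Since $2^{-J}\ge M^{-1/8}$, Markov's inequality shows that the hypothesis of Theorem 3.2 fails with probability at most $3M^{-1/5}$. The risk is thus at most $e^{-cF(J)}+3BM^{-1/5}$. Finally, $F(J)\asymp\gamma_M\log M$. ∎

### A.5 Proof of Proposition 3.5

For $k_\beta$ we have $e^{-\kappa}=1-\beta(1-t)$, so $a\equiv\beta$ and $a'\equiv(1+\eta)\beta$. By the condition on $\beta$, there is a fixed nondegenerate interval $I$ such that constants $Y\in I$ give backgrounds satisfying (A1) in both models for large $M$. Let $\nu'$ be the uniform law on $I$.

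For large $C_0$, Step 1 of Section A.3 applies. All kernels are now constant, so

$$\int e^{\langle Y,\zeta e^g\rangle}d\nu'=\sum_n\frac{\mu_n}{n!}\Big(\int\zeta\Big)^n,\qquad\Big|\mu_n-\int Y^nd\nu'\Big|\le\eta C^{n_*}\quad(n\le n_*).$$

By (13) and (14), the terms of degree above $n_*$ have norm $O(M^{-4})$.

There is a polynomial $P$ of degree at most $n_*$ with $\int Y^n(1+P(Y))\,d\nu'=\mu_n$ for all $n\le n_*$. The orthonormal Legendre polynomials on $I$ of these degrees have coefficients and values bounded by $C^{n_*}$. Expanding $P$ in them gives $|P|\le\eta C^{n_*}\le1/2$ on $I$ when $C_0$ is large.

Thus $\nu=(1+P)\nu'$ is positive and satisfies (16). Normalizing as in Section A.3 completes the proof. ∎
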